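# Thresholding a random vector without inflating its directional variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random vector can be thresholded while increasing the largest eigenvalue of its covariance matrix by at most a constant factor. Projections cannot do this: the best convex body of $\mathbb R^d$ loses a factor of order $\log^2 d$, where the ball loses a factor of order $d$. Softer thresholds can. The smallest radius of their range is exponential in $\sqrt d$, and we find the exact constant in the exponent.

## 1 Introduction

Sub-Gaussian bounds for the mean of a heavy-tailed vector involve the trace $T$ of the covariance matrix and its largest eigenvalue $v$, the directional variance. Their main feature is that the confidence level interacts with $v$ only (Lugosi and Mendelson, 2019; Catoni and Giulini, 2017b). A procedure that begins by making the data bounded must therefore keep track of both parameters. Catoni and Giulini (2017a) project each observation on a ball. They observe that this map is a contraction and cannot increase $T$, but their bound on the new value of $v$ has an extra term that grows with the unknown mean. Das et al. (2024) refine their analysis for clipped stochastic gradient descent, with a clipping level tuned to the distance to the unknown target. In dimension one, or for Gaussian data by the Poincaré inequality, no contraction increases $v$. One may thus suspect that the ball is the wrong shape. Does some other threshold preserve $v$ for every distribution?

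We answer this question both for projections on convex bodies and for arbitrary maps. The obstruction for projections comes from a dimension-free rigidity property: a map that preserves $v$ is affine up to a remainder whose *total* variance is controlled by $v$. These results concern the fluctuations of thresholded data, wherever the mean lies. They do not address the bias.

We know of no earlier work on this question. A qualitative relative is the study of weakly continuous retractions on balls (Benyamini and Lindenstrauss, 2000). Several of our tools are borrowed. Affine approximation through the heat flow appears in Hytönen and Naor (2019), and the variance bound for a sum conditioned on one summand in Dembo, Kagan and Shepp (2001). The logarithm in Section 4 is that of the Rademacher–Menshov inequality and of triangular truncation (Kwapień and Pełczyński, 1970). Our convex body uses a composition of projections of the kind found in Jenatton et al. (2011).

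## 2 Softening the threshold

For a square integrable random vector $Z\in\mathbb R^d$, put
$$w(Z)=\sup_{\|\theta\|=1}\mathbb E\big(\langle\theta,Z\rangle^2\big)^{1/2},\qquad \sigma(Z)=w(Z-\mathbb EZ),\qquad \|Z\|_p=\mathbb E(\|Z\|^p)^{1/p}.$$
Thus $v=\sigma(X)^2$, and $\|Z\|_2\le\sqrt d\,w(Z)$. For $g:\mathbb R^d\to\mathbb R^d$, let $\Gamma(g)$ be the least $\gamma$ such that
$$\sigma(g(X))\le\gamma\,\sigma(X)\quad\text{for every square integrable }X.$$
A contraction does not increase the trace, so it satisfies $\Gamma(g)\le\sqrt d$.

Let $B$ be the unit ball. We call $g$ a *threshold of radius $R$* if it is the identity on $B$ and takes its values in $RB$. Let $R_d(\gamma)$ be the infimum of the radii of thresholds with $\Gamma(g)\le\gamma$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are numerical and may change from line to line.

**Proposition 2.1.** *Put*
$$\kappa=\max_{u>0}\frac{\log(1+u^2)}{2u}=0.4023\ldots$$
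*For $d\ge16$ and $1<\gamma\le\sqrt d/3$,*
$$\frac{\gamma}{3\sqrt d}\Big(\frac{\gamma}{\gamma-1}\Big)^{\kappa\sqrt d-C}\le R_d(\gamma)\le\frac{\gamma}{\sqrt d}\Big(\frac{\gamma}{\gamma-1}\Big)^{\kappa\sqrt d+C}.$$
*The upper bound is achieved by the contraction $g(x)=\alpha(\|x\|)x$, where*
$$\alpha(s)=\big(\gamma-(\gamma-1)\max\{s,1\}^q\big)_+,\qquad q=(\kappa\sqrt d+C)^{-1}.$$

**Remarks.** For fixed $\gamma$, this determines $R_d(\gamma)$ up to a constant factor. A radius polynomial in $d$ only lowers $\Gamma$ to order $\sqrt d/\log d$. By compression to finite-dimensional subspaces, every threshold of an infinite-dimensional Hilbert space has $\Gamma=\infty$.

The proof of the upper bound uses the dimension only through $T\le dv$. With $r$ in place of $d$, the same map therefore works in any Hilbert space for all distributions such that $T\le rv$, whatever their mean.

**Proof.** Two-point distributions show that $g$ is $\Gamma(g)$-Lipschitz. Take $X=y+\xi Z$, where $\xi$ is an independent Bernoulli variable whose parameter tends to zero. This gives the direct implication of the following lemma. The converse follows by taking $y=\mathbb EX$.

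**Lemma 2.2.** *We have $\Gamma(g)\le\gamma$ if and only if, for every $y\in\mathbb R^d$ and every square integrable $Z$, centered or not,*
$$w\big(g(y+Z)-g(y)\big)\le\gamma\,w(Z).\tag{1}$$
*In this case,*
$$\|\mathbb Eg(y+Z)-g(y)\|\le\gamma\,w(Z).\tag{2}$$

For instance, let $y$ be a unit vector and $Z$ uniform on the unit sphere of $y^\perp$. Then (1) shows that the projection on $B$ has $\Gamma\ge(1-2^{-1/2})\sqrt{d-1}$.

We begin with the lower bound. Let $g$ be a threshold of radius $R$ with $\Gamma(g)\le\gamma$. Since $\sigma$ is a seminorm, averaging $O^\top g(Ox)$ over the orthogonal group preserves these properties. We may thus assume that $g(x)=\alpha(\|x\|)x$ for some function with $\alpha(1)=1$ and $s\alpha(s)\le R$.

Let $u=1.98\ldots$ be the maximizer defining $\kappa$, and put
$$\tau=u/\sqrt d\le1/2,\qquad \Lambda^2=(1-\tau)^2+(d-1)\tau^2=1+u^2-2\tau\in[3,5].$$
Take a unit vector $e$, a vector $U$ uniform on the unit sphere of $e^\perp$, and
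$$y=se,\qquad Z=s\tau\big(-e+\sqrt{d-1}\,U\big).$$
Then $w(Z)=s\tau$ and $\|y+Z\|=\Lambda s$. In direction $e$, inequality (1) gives $\alpha(s)-(1-\tau)\alpha(\Lambda s)\le\gamma\tau$, that is,
$$\gamma-\alpha(\Lambda s)\le\frac{\gamma-\alpha(s)}{1-\tau}.$$
Put $\Theta=\gamma/(\gamma-1)$ and let $j$ be the largest integer with $(1-\tau)^{-j-1}\le\Theta$. It is nonnegative because $\gamma\tau\le1$. Iterating from $s=1$ gives $\alpha(\Lambda^j)\ge\gamma\tau$. The maximality of $j$ gives $\Lambda^{j+2}\ge\Theta^p$, where
$$p=\frac{\log\Lambda}{-\log(1-\tau)}\ge\kappa\sqrt d-C.$$
Hence $R\ge\gamma\tau\Lambda^j\ge\gamma\tau\Theta^p/5$, which is the lower bound.

Consider now the map of the statement, and put $S=\Theta^{1/q}$. It vanishes outside $SB$, and for $s\le S$,
$$s\alpha(s)\le\gamma s\big(1-(s/S)^q\big)\le\gamma qs\log(S/s)\le\gamma qS\exp(-1)\le\gamma S/\sqrt d.$$
The eigenvalues of its differential lie in $[-q\gamma,1]\subset[-1,1]$, so it is a contraction.

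It remains to check (1), which is clear for $y=0$. Write $y=se$ with $\|e\|=1$, and put $s'=\|y+z\|$ and $\beta=\gamma-\alpha$. The function $\beta(s)$ is nondecreasing and $\beta(s)s^{-q}$ is nonincreasing.

If $s'\le s$, then $g(y+z)-g(y)=\alpha(s)z+(\beta(s)-\beta(s'))(y+z)$. The norm of the last term is at most
$$q\beta(s)s'\log(s/s')\le q\beta(s)(s-s')\le q\beta(s)|\langle e,z\rangle|.$$
If $s'>s$, then $g(y+z)-g(y)=\alpha(s')z-(\beta(s')-\beta(s))y$. The norm of the last term is at most $s\beta(s)((s'/s)^q-1)$. We bound it using $s'\le\sqrt{s^2+\|z\|^2}+|\langle e,z\rangle|$ and
$$(1+t^2)^{q/2}-1\le q\ell+\tfrac12q^2\ell^2\exp(\ell/2)\le q(\kappa+C_0q)t,\qquad \ell=\tfrac12\log(1+t^2),$$
valid for $t\ge0$ and $q\le1/2$, with $C_0$ numerical. In both cases, for any unit $\theta$,
$$|\langle\theta,g(y+z)-g(y)\rangle|\le\alpha(s)|\langle\theta,z\rangle|+q\beta(s)\Big(|\langle e,z\rangle|+(\kappa+C_0q)\|z\|\Big).$$
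Choose $C\ge2+C_0/\kappa$ in the definition of $q$, so that $q\big(1+(\kappa+C_0q)\sqrt d\big)\le1$. When $z=Z$ and $w(Z)\le1$, the $L^2$ norm of the right-hand side is then at most $\alpha(s)+\beta(s)=\gamma$. ∎

## 3 Linearizing the map

The threshold of Proposition 2.1 is nearly linear at every scale. We now show that this is unavoidable. Let $W$ be a standard Gaussian vector of $\mathbb R^d$.

**Proposition 3.1.** *Assume that $\Gamma(g)\le\gamma$. For $y\in\mathbb R^d$ and $t>0$, put*
$$J=\mathbb E\,Dg(y+tW)=t^{-1}\mathbb E\big(g(y+tW)W^\top\big).$$
*Then $\|J\|\le\gamma$, and for every centered Gaussian vector $Z$ with $\sigma(Z)\le t$,*
$$\|g(y+Z)-g(y)-JZ\|_2\le5\gamma t.\tag{3}$$
*More generally, for any $X$ with mean $m$, finite fourth moment and $\sigma=\sigma(X)>0$, there is a matrix $J$ with $\|J\|\le\gamma$ such that*
$$\|g(X)-g(m)-J(X-m)\|_2\le C\gamma\sigma\log\big(2\|X-m\|_4/\sigma\big).\tag{4}$$
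*The logarithm in (4) is of optimal order.*

**Remarks.** The Lipschitz property alone gives a bound of order $\gamma t\sqrt d$ in (3). Conversely, $\sigma(g(X))$ is always at most $\|J\|\sigma$ plus the left-hand side of (4). Up to the logarithm, such a decomposition is therefore the only way to preserve the directional variance.

**Proof.** For (3), normalize so that $y=0$, $g(0)=0$ and $t=1$. Put $G_sf(x)=\mathbb Ef(x+\sqrt sW)$, and let $\mathcal N(f)$ be the $L^2$ distance from $f(W)$ to the affine functions of $W$.

The function $G_sf$ is the image of $f(\sqrt{1+s}\,\cdot)$ by the Ornstein–Uhlenbeck operator that multiplies Hermite polynomials of degree $j$ by $(1+s)^{-j/2}$. As $\mathcal N$ involves only degrees $j\ge2$,
$$\mathcal N(G_sf)\le(1+s)^{-1}\big\|f(\sqrt{1+s}\,W)\big\|_2.$$
By (2), $g-G_sg$ is bounded by $\gamma\sqrt s$. The decomposition
$$g=\sum_{k=0}^{n-1}G_{2^k-1}\big(g-G_{2^k}g\big)+G_{2^n-1}g$$
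therefore gives $\mathcal N(g)\le\gamma\sum_{k<n}2^{-k/2}+\gamma2^{-n/2}\sqrt d$. Letting $n\to\infty$, we get $\mathcal N(g)\le(2+\sqrt2)\gamma$. The best affine approximation of $g(W)$ is $\mathbb Eg(W)+JW$, and $\|\mathbb Eg(W)\|\le\gamma$. By orthogonality, $\|g(W)-JW\|_2\le4\gamma$.

For a general $Z$, write $W=Z+Z'$ with $Z'$ Gaussian and independent of $Z$. Conditioning on $Z$ does not increase the $L^2$ norm, and $\|\mathbb E(g(W)\mid Z)-g(Z)\|\le\gamma$ by (2). This proves (3).

For (4), normalize so that $m=0$, $g(0)=0$ and $\sigma=1$. With independent copies $X_i$ of $X$, put
$$Q_Nf(x)=\mathbb Ef\big(x+X_1+\dots+X_N+\sqrt NW\big).$$
By (2), $h_N=g-Q_Ng$ is bounded by $\gamma\sqrt{2N}$. The $N+1$ centered conditional expectations of $h_N(X_0+\dots+X_N+\sqrt NW)$ given one of the $X_i$ are orthogonal and identically distributed. By Bessel's inequality, $Q_Nh_N(X)$ has $L^2$ norm at most $\sqrt2\gamma$ once centered. Now
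$$g=h_1+\sum_{k=0}^{n-1}Q_{2^k}h_{2^k}+f,\qquad f=Q_{2^n}g.$$
Gaussian integration by parts gives $\|D^2f(x)(z,z)\|\le\gamma2^{-n/2}\|z\|^2$. Take the least $n\ge0$ with $2^n\ge\mathbb E\|X\|^4$, and $J=Df(0)$. Then $\|f(X)-f(0)-JX\|_2\le\gamma/2$. Centering every term and using $\|\mathbb Eg(X)\|\le\gamma$ yields (4).

To show optimality, put $\ell=\frac14\log d$ and consider $g=\phi\circ g_0$, where
$$g_0(x)=\big(1-\ell^{-1}\log_+\|x\|\big)_+\,x,\qquad \phi(x)=(1-\cos x_j)_{j\le d}.$$
As in Section 2, $g_0(y+z)-g_0(y)=az+b$, where $0\le a\le1$, $\|az\|\le2d^{1/4}$ and $\|b\|\le\|z\|/\ell$. Expanding the contraction $\phi$ at $y'=g_0(y)$ gives
$$|\langle\theta,g(y+z)-g(y)\rangle|\le\Big|\sum_j\theta_j\sin(y'_j)z_j\Big|+d^{1/4}\Big(\sum_j\theta_j^2z_j^2\Big)^{1/2}+\frac{\|z\|}{\ell}.$$
Hence $\Gamma(g)\le C\sqrt d/\log d$. Let $X$ be uniform on the $2d$ signed coordinate vectors. The right-hand side of (4) is then $O(1)$. Since $g$ is even, the left-hand side is at least $(1-\cos1)\sqrt{1-1/d}$. ∎

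## 4 Projecting on a convex body

Let $K\subset\mathbb R^d$ be a compact convex set with nonempty interior, $P_K$ the Euclidean projection on $K$, and $h_K$ its support function. Translations and dilations of $K$ do not change $\Gamma(P_K)$.

**Proposition 4.1.** *Let $d\ge4$. Every convex body satisfies*
$$\Gamma(P_K)\ge\frac{\log d-3\log\log d}{\pi}-C.\tag{5}$$
*If $B\subset K\subset RB$, then also*
$$\Gamma(P_K)\ge c\sqrt{d/\log(2R)}.\tag{6}$$
*Conversely, for every integer $4\le L\le d$, there is a symmetric convex body with $B\subset K\subset L^{5L}B$ and*
$$\Gamma(P_K)\le C\big(\log L+\sqrt{d/L}\big).\tag{7}$$

**Remarks.** Taking $L=d$ shows that $\inf_K\Gamma(P_K)$ is of order $\log d$. At a prescribed radius $R$, the bounds match up to a factor of order $\sqrt{\log\log(3R)}$, a gap that we leave open. A projection with $\Gamma=O(\log d)$ needs $\log R\ge cd/\log^2d$, whereas the threshold of Section 2 achieves $\Gamma\le2$ with $\log R=O(\sqrt d)$.

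**Proof of the lower bounds.** Assume that $0\in K$ and put $\gamma=\Gamma(P_K)\ge1$. Let $J_t$ be the matrix in (3) for $g=P_K$ and $y=0$. Since $P_K$ is a contraction and the gradient of a convex function, $J_t$ is symmetric with spectrum in $[0,1]$.

Using $P_K\circ P_K=P_K$ and applying (3) three times, we get
$$\begin{aligned}t\|J_t-J_t^2\|_{\rm HS}\le{}&\|tJ_tW-P_K(tW)\|_2+\|P_K(P_K(tW))-P_K(tJ_tW)\|_2\\&+\|P_K(tJ_tW)-tJ_t^2W\|_2\le15\gamma t.\end{aligned}$$
Let $\Pi_t$ be the spectral projection of $J_t$ on $[1/2,1]$, and $N(t)$ its rank. Then
$$\|J_t-\Pi_t\|_{\rm HS}\le30\gamma,\qquad \Pi_t\preceq2J_t,\qquad I-\Pi_t\preceq2(I-J_t).$$
For $t\le t'\le2t$, inequality (3) at both scales with $Z=tW$ gives $\|J_t-J_{t'}\|_{\rm HS}\le15\gamma$. Hence
$$|N(t)-N(t')|\le\|\Pi_t-\Pi_{t'}\|_{\rm HS}^2\le(75\gamma)^2.$$
Summing over scales, we obtain

**Lemma 4.2.** *For $0<t\le t'$, we have $|N(t)-N(t')|\le C\gamma^2\log(2t'/t)$.*

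The residual $r(x)=x-P_K(x)$ satisfies
$$h_K(r(x))=\langle r(x),P_K(x)\rangle\le\|x\|^2/4.\tag{8}$$
If $B\subset K\subset RB$, then $\|r(x)\|\le\|x\|^2/4$, and therefore
$$\operatorname{Tr}(I-J_t)=t^{-1}\mathbb E\langle r(tW),W\rangle\le td^{3/2},\qquad \operatorname{Tr}J_t\le R\sqrt d/t.$$
Thus $N\big(1/(8\sqrt d)\big)\ge3d/4$ and $N(8R/\sqrt d)\le d/4$. Lemma 4.2 gives (6).

For (5), we use John's theorem: after a translation, $\mathcal E\subset K\subset d\mathcal E$ for some centered ellipsoid $\mathcal E$. Work in the basis of its axes and let $a_j$ be its semi-axes. We have $|P_K(x)_j|\le da_j$ and, by (8), $|r(x)_j|\le\|x\|^2/(4a_j)$. Consequently,
$$(J_t)_{jj}\le da_j/t,\qquad 1-(J_t)_{jj}\le dt/a_j.$$
Summing the diagonal entries of $\Pi_t$ gives
$$\#\{j:a_j\ge d^2t\}-2\le N(t)\le\#\{j:a_j>t/d^2\}+2.$$
By Lemma 4.2, an interval $[a,d^2a]$ contains at most $C\gamma^2\log d$ semi-axes. We can thus select $n\ge d/(C\gamma^2\log d)$ of them, renumbered $a_1,\dots,a_n$, such that $a_{k+1}\le a_k/d^2$.

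Consider the $n\times n$ matrix with entries $A_{jk}=1/(\pi(k-j))$ and zero diagonal. Hilbert's inequality states that $\|A\|\le1$. View its columns $z_k$ as vectors in the span of the selected axes. Let $Z=a_kz_k$ with probability proportional to $a_k^{-2}$. By (1) at $y=0$, the matrix with columns $P_K(a_kz_k)/a_k$ has norm at most $\gamma$.

Split $x=a_kz_k$ as $x'+x''$, where $x'$ carries the first $k$ coordinates. Since $x'\in\mathcal E\subset K$,
$$\|P_K(x)-x'\|^2\le\langle x'',P_K(x)-x'\rangle\le h_K(x'')\le a_k^2/d.$$
The matrix just considered is therefore within distance $1$ of the upper triangular part of $A$. Testing this triangular part on a constant vector gives
$$\gamma+1\ge\frac1{\pi n}\sum_{l=1}^{n}\frac{n-l}{l}\ge\frac{\log n-1}{\pi}.$$
If $\gamma\le\log d$, the lower bound on $n$ yields (5). Otherwise (5) is immediate. ∎

**Proof of the upper bound.** We build a body that changes, at each scale, in only one block of directions. Split $\mathbb R^d$ into nonzero orthogonal subspaces $H_1,\dots,H_L$ of dimension at most $2d/L$. From now on, $x_k$ is the component of $x$ in $H_k$, and $x^k=x_1+\dots+x_k$ is its component in $V_k=H_1\oplus\dots\oplus H_k$. Put
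$$\eta=1/L,\qquad \varepsilon_k=L^{-5k},\qquad t_k=L^{-3}\varepsilon_k.$$
Let $E_k\subset V_k$ be the ellipsoid with semi-axes $\varepsilon_k$ on $H_k$ and $\eta\varepsilon_k$ on $V_{k-1}$. Define
$$K_k=E_1+\dots+E_k,\qquad K=K_L.$$
Then $\eta\varepsilon_LB\subset K\subset2\varepsilon_1B$, which gives the required radii after a dilation.

The projection can be computed recursively. Starting from $r_0=0$, put
$$p_k(x)=P_{E_k}\big(r_{k-1}(x)+x_k\big),\qquad r_k(x)=r_{k-1}(x)+x_k-p_k(x).$$
The component of $r_k$ in $V_{k-1}$ is a nonnegative multiple of $r_{k-1}$. By induction, $r_k$ is normal to $E_j$ at $p_j$ for every $j\le k$. It follows that
$$P_{K_k}(x)=p_1(x)+\dots+p_k(x)=x^k-r_k(x).$$
In particular, $r_k$ is a contraction.

Introduce the signed distance to the boundary of $K_k$ in $V_k$,
$$s_k(x)=\max_{\nu\in V_k,\ \|\nu\|=1}\ \langle\nu,x\rangle-h_{K_k}(\nu).$$
A maximizer $\nu$ is an outer normal at a nearest boundary point, and $r_k=(s_k)_+\nu$. For $k\ge2$, let $(\rho',\rho'')=\mathrm{Id}-P_{F_k}$ be the two components of the residual for the convex set
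$$F_k=\big\{(u,\xi)\in\mathbb R\times H_k:\ u_+^2/\eta^2+\|\xi\|^2\le\varepsilon_k^2\big\}.$$
We have $0\le\rho'(u,\xi)\le u_+$. If $\nu(x)$ is a maximizer for $s_{k-1}(x)$, the recursion reads
$$r_k(x)=\rho'\big(s_{k-1}(x),x_k\big)\,\nu(x)+\rho''\big(s_{k-1}(x),x_k\big).\tag{9}$$
The purpose of the elongated shape of $E_k$ is to make $\rho'$ depend weakly on its second argument.

**Lemma 4.3.** *Let $(a,b)\in\mathbb R_+\times H_k$ be the outer unit normal at a boundary point of $F_k$ nearest to $(u,\xi)$. For every $\zeta\in H_k$,*
$$|\rho'(u,\xi+\zeta)-\rho'(u,\xi)|\le4\omega\|\zeta\|,\qquad \omega=\sqrt{\eta^2+\|b\|^2}.$$

To see this, rescale so that $\varepsilon_k=1$ and assume $u>0$, the other case being trivial. The nearest boundary point $p=(p',p'')$ has $p'>0$. Its normal is $(a,b)=(p'/\eta^2,p'')/\Lambda$, where $\Lambda^{-2}=\eta^2a^2+\|b\|^2\le\omega^2$. For any boundary point $q$ with $q'\ge0$, subtracting the two boundary equations gives
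$$|p'-q'|\,p'/\eta^2\le2\|p''-q''\|.$$
Since $\|p''\|\le1$, it follows that $\Lambda|p'-q'|\le2\|p-q\|$, and hence $|p'-q'|\le2\omega\|p-q\|$.

If both $(u,\xi)$ and $(u,\xi+\zeta)$ lie in $F_k$, there is nothing to prove. If only the second does, shorten $\zeta$ so that it lies on the boundary, which does not change $\rho'$. We may thus assume that $q=P_{F_k}(u,\xi+\zeta)$ is a boundary point. If $(u,\xi)\notin F_k$, the difference to be bounded is $p'-q'$, and $\|p-q\|\le\|\zeta\|$. If $(u,\xi)\in F_k$, it is $u-q'\in[0,p'-q']$, and $\|p-q\|\le2\|\zeta\|$. The lemma follows.

Now fix the point $y$ in (1). For a unit $\nu\in V_{k-1}$, $a\ge0$ and $b\in H_k$,
$$h_{K_k}(a\nu+b)=a\,h_{K_{k-1}}(\nu)+h_{F_k}(a,b).$$
We can therefore choose maximizers $n_k$ for $s_k(y)$ such that
$$n_k=a_kn_{k-1}+b_k,\qquad k\ge2,$$
where $(a_k,b_k)$ is a normal as in Lemma 4.3 for the point $(s_{k-1}(y),y_k)$. Let $\omega_k$ be the corresponding value of $\omega$, and put $n_0=0$ and $\omega_1=0$. These quantities depend on $y$ only.

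Given an increment $z$, let $k$ be the first index with $\max\{\|z\|,s_k(y)\}>t_k$, or $k=L$ if there is none. For $j>k$, we claim that
$$\|p_j(y+z)-p_j(y)\|\le\frac{4\varepsilon_j}{\eta t_k}\|z\|.$$
This is clear if $\|z\|\ge t_k/2$, because $\|p_j\|\le\varepsilon_j$. Otherwise $s_k(y)>t_k$, so that $\|r_j(y)\|\ge t_k-\sum_{i>k}\varepsilon_i\ge t_k/2$ and $r_j(y+z)\ne0$. Write $E_j=M(B\cap V_j)$ with $M$ symmetric. Its point with normal $r$ is $M^2r/\|Mr\|$, and this point moves by at most $2\varepsilon_j\|r-\tilde r\|/(\eta\|r\|)$ when $r$ is replaced by $\tilde r$. As $r_j$ is a contraction, the claim follows. Summing over $j>k$,
$$P_K(y+z)-P_K(y)=z^k-\big[r_k(y+z)-r_k(y)\big]+O(\|z\|/L).\tag{10}$$

If $k=1$ or $s_{k-1}(y)<-t_{k-1}$, then $r_{k-1}$ vanishes at both $y$ and $y+z$. The bracket in (10) is then a vector of $H_k$ of norm at most $\|z_k\|$.

In the remaining case, both $|s_{k-1}(y)|$ and $\|z\|$ are at most $t_{k-1}$. We use Blaschke's rolling theorem (Schneider, 2014, Section 3.2): a smooth convex body whose radii of curvature are all at least $\tau$ is the sum of a convex set and a ball of radius $\tau$. It applies to $E_{k-1}$ with $\tau=\eta^2\varepsilon_{k-1}=Lt_{k-1}$, so that $K_{k-1}=K'+\tau(B\cap V_{k-1})$ for a convex set $K'$.

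On the segment $[y,y+z]$, the function $s_{k-1}(x)+\tau$ is the distance from $x^{k-1}$ to $K'$, and it is at least $\tau/2$. Its gradient is the unique maximizer $\nu(x)$, and it is $4/\tau$-Lipschitz there. Consequently,
$$\begin{gathered}s_{k-1}(y+z)=s_{k-1}(y)+\langle n_{k-1},z\rangle+O(\|z\|/L),\\ s_{k-1}(y+z)_+\,\|\nu(y+z)-n_{k-1}\|=O(\|z\|/L).\end{gathered}$$
Insert these estimates in (9), and use Lemma 4.3 and the fact that $(\rho',\rho'')$ is a contraction. The bracket in (10) equals $\Delta'n_{k-1}+\Delta''+O(\|z\|/L)$, where $\Delta''\in H_k$ and
$$|\Delta'|\le|\langle n_{k-1},z\rangle|+4\omega_k\|z_k\|,\qquad \|\Delta''\|\le|\langle n_{k-1},z\rangle|+\|z_k\|.$$
In all cases, for any unit $\theta$,
$$\begin{aligned}|\langle\theta,P_K(y+z)-P_K(y)\rangle|\le{}&\max_k|\langle\theta,z^k\rangle|+\max_k|\langle\theta,n_k\rangle\langle n_k,z\rangle|\\&+4\Big(\sum_k\omega_k^2\langle\theta,n_{k-1}\rangle^2\|z_k\|^2\Big)^{1/2}\\&+\Big(2\sum_k\|\theta_k\|^2\big(\langle n_{k-1},z\rangle^2+\|z_k\|^2\big)\Big)^{1/2}+\frac{C\|z\|}{L}.\end{aligned}\tag{11}$$

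It remains to bound the $L^2$ norms of these five terms when $z=Z$ and $w(Z)\le1$. As $\mathbb E\|Z_k\|^2\le2d/L$, the last two are $O(\sqrt{d/L})$.

Put $e_1=n_1$. For $k\ge2$, write $b_k=\|b_k\|e_k$ with $e_k$ a unit vector of $H_k$, and put
$$f_k=\|b_k\|n_{k-1}-a_ke_k.$$
By induction, $(e_1,\dots,e_k)$ and $(f_2,\dots,f_k,n_k)$ are orthonormal bases of the same space. Since $\|b_k\|\langle\theta,n_{k-1}\rangle=\langle\theta,f_k\rangle+a_k\langle\theta,e_k\rangle$, Bessel's inequality gives
$$\sum_k\omega_k^2\langle\theta,n_{k-1}\rangle^2\le L\eta^2+4\le5.$$
The third term is therefore also $O(\sqrt{d/L})$.

For the first two terms, we use the Rademacher–Menshov argument. If $u_1,\dots,u_L$ are orthogonal vectors with $\sum_j\|u_j\|^2\le1$, then
$$\Big\|\max_k\big|\langle u_1+\dots+u_k,Z\rangle\big|\Big\|_2\le1+\log_2L.$$
Indeed, each initial segment is a disjoint union of dyadic intervals of distinct lengths, and the dyadic intervals $I$ of a given length satisfy $\sum_I\mathbb E\langle\sum_{j\in I}u_j,Z\rangle^2\le1$. This applies to the first term of (11) with $u_j=\theta_j$. It applies twice to the second, because
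$$\langle\theta,n_k\rangle n_k=\sum_{j=1}^k\langle\theta,e_j\rangle e_j-\sum_{j=2}^k\langle\theta,f_j\rangle f_j.$$
Lemma 2.2 now gives (7). ∎
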